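# Robust Pricing with Sales Limits under Generalized Extreme Value Models: What Feedback Can Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a firm that prices substitutable products for $T$ customers and pays penalties when sales exceed given limits. It knows only that the parameters of a generalized extreme value (GEV) choice model lie in a convex compact set. Mai and Jaillet (2019) wrote down a concave robust program in the purchase probabilities for this setting, and set it aside because no price vector implements its solution. We show that the program gives the right value once prices can respond to sales, and we determine the next term. If the parameters may change with every customer, the firm loses a Gaussian width times $\sqrt T$. For almost all sales limits this width vanishes, and the loss is an explicit curvature term times $\log T$. If the parameters are fixed, the loss is always $O(\log T)$. With scarce product-level stocks we find it up to $o(\log T)$ for every convex compact uncertainty set. Under the multinomial logit model, the cost of not knowing the parameters is then proportional to the metric entropy of the nearly worst-case market-clearing prices.

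## 1. Introduction

A firm that sets prices from an estimated choice model often faces both inexact estimates and limited stock. Each difficulty is well understood when it occurs alone. With known parameters and a common price sensitivity parameter (PSP), the expected profit under any GEV model is concave in the purchase probabilities, so sales limits give a convex program (Zhang et al. 2018). With uncertain parameters and no limits, the max-min problem has a saddle point at a constant markup (Mai and Jaillet 2019).

To treat both, Mai and Jaillet (2019, Appendix B.1) introduce the worst-case profit $\phi(p)$ from selling with probabilities $p$, and consider maximizing it under sales limits. They judge this model inappropriate, since the prices that produce $p$ depend on the unknown parameters. In this paper we ask whether $\phi$ is nevertheless the profit function of some problem in which the firm posts prices, and how much the firm loses in reaching the value it promises.

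**Our contributions:** We let the firm observe sales and revise its prices. In a *shifting market*, nature selects new parameters for each customer. In a *fixed market*, it selects them once.

The shifting market is exactly equivalent, at every horizon, to an ordinary dynamic pricing problem with profit function $\phi$ (Theorem 1). In both markets the guaranteed profit per customer converges to the value of the discarded program. A single price vector may secure only an arbitrarily small fraction of that value. The example showing this also contradicts Theorem 5 of Mai and Jaillet (2019).

Our main results concern the total loss against that value. In a shifting market it is governed by the Gaussian width of the optimal bid prices (Theorem 2) or by the curvature of the optimal value (Theorem 3). In a fixed market it is governed by the size of a thin cap of the uncertainty set (Theorem 4). The theorems cover every smooth GEV model with a common, possibly uncertain, PSP. Table 1 gives the resulting formulas in the simplest case.

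| Uncertainty set for the intercepts $a$ | Fixed market | Shifting market |
|---|---|---|
| One point | $\beta\log T$ | $\beta\log T$ |
| Ball of radius $\varrho$ | $\beta\log T$ | $\Big[\beta+\frac{\varrho}{2b\lvert r\rvert}\Big(\operatorname{tr}\Sigma-\frac{r^\top\Sigma r}{\lvert r\rvert^2}\Big)\Big]\log T$ |
| Polytope on which $r\cdot a$ is minimized by a face $\mathcal A_0$ of dimension $d\ge1$ | $\big(\beta+\frac d{2b}\big)\log T$ | $\frac1b\,\mathbb E\big[\max_{a\in\mathcal A_0}a\cdot\xi\big]\sqrt T$ |

*Table 1. Leading term of the optimal loss under the multinomial logit (MNL) model with known PSP $b$ and scarce stocks $Tr$ (Assumption 1). Here $r_0=1-\sum_ir_i$, $\beta=(m-1+1/r_0)/(2b)$, $\Sigma=\operatorname{diag}(r)-rr^\top$ and $\xi\sim N(0,\Sigma)$.*

**Literature review:** For known demand, Gallego and van Ryzin (1997) bound the loss against the fluid program by $O(\sqrt T)$. Jasin (2014) obtains $O(\log T)$ by re-solving, and Wang and Wang (2022) show that this order cannot be improved. Our Lemma 2 uses Jasin's type of control.

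Robust dynamic models include the relative-entropy pricing model of Lim and Shanthikumar (2007) and the assortment model of Rusmevichientong and Topaloglu (2012), where nature also moves in each period. Devanur et al. (2019) approach the value of the worst distribution in an adversarial sequence, but they see each request before acting. Guan and Mišić (2023) study static robust pricing with randomization.

Work on demand learning measures regret against the optimum for the true parameters. The usual order is $\sqrt T$, with faster rates under separation conditions or prior information (Broder and Rusmevichientong 2012, Chen et al. 2021, Ao et al. 2026). Our criterion is worst-case profit, and its logarithmic rate needs no such conditions. We are not aware of earlier sharp second-order results for it.

Several ideas come from other fields. Abernethy et al. (2009) relate $\sqrt T$ and $\log T$ regret in online learning to the smoothness of a support function. Lai and Robbins (1979) find the logarithmic cost of steering an unknown response to a target. Haussler and Opper (1997) relate cumulative risk to metric entropy. Keskin and Zeevi (2014) use the van Trees inequality for lower bounds in pricing.

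**Paper outline:** Section 2 presents the model. Sections 3 and 4 treat shifting and fixed markets. Section 5 derives Table 1 and Section 6 concludes. The longer proofs are in the appendix.

**Notation:** We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. Vector inequalities and positive parts are taken coordinatewise. The positive constants $c,C$ may change between lines and do not depend on $T$ or on the true parameters.

## 2. Background: Robust Pricing under Generalized Extreme Value Models

### 2.1. The Static Problem

There are $m$ products. Product $i$ has unit cost $c_i$, markup $z_i$ and utility $u_i=a_i-b(c_i+z_i)$. The pair $(a,b)$ lies in a convex compact subset of $\mathbb R^m\times(0,\infty)$. We use the parameters
$$\theta=(v,\sigma),\qquad v_i=a_i/b-c_i,\qquad \sigma=1/b,$$
so that $u=(v-z)/\sigma$. This change of variables is linear-fractional, so $\theta$ also ranges over a convex compact set $\Theta$.

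Let $G$ be a GEV choice probability generating function that is smooth on the positive orthant. In particular, $G$ is homogeneous of degree one, $\partial_iG>0$, and $\partial_{ij}G\le0$ for $i\ne j$. The purchase probabilities are $P(u)=\nabla S(u)$, where $S(u)=\log(1+G(e^{u_1},\dots,e^{u_m}))$. The no-purchase probability is $p_0=e^{-S(u)}$.

The map $P$ is a bijection from $\mathbb R^m$ onto $\Delta=\{p>0:\mathbf 1\cdot p<1\}$ (Zhang et al. 2018, Theorem 4.1). We denote its inverse by $u(p)$. The matrix $\nabla^2S$ has nonpositive off-diagonal entries and row sums $p_0p_i>0$, so it is positive definite. The function $\Psi(p)=p\cdot u(p)$ therefore satisfies
$$\nabla\Psi(p)=u(p)+\mathbf 1/p_0,\qquad \nabla^2\Psi(p)=(\nabla^2S)^{-1}+\mathbf 1\mathbf 1^\top/p_0^2\succ0. \tag{1}$$
The equation $\nabla\Psi(p)=y$ is solved by $u=y-s\mathbf 1$ with $s=1+G(e^y)e^{-s}$, so $\nabla\Psi$ is a diffeomorphism onto $\mathbb R^m$.

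Let $D(p,q)=\Psi(p)-\Psi(q)-\nabla\Psi(q)\cdot(p-q)$. For fixed $q$, convexity and (1) give $D(p,q)\ge c|p-q|^2$ on $\Delta$. The expected profit from selling with probabilities $p$, and its worst case, are
$$f(p,\theta)=v\cdot p-\sigma\Psi(p),\qquad \phi(p)=\min_{\theta\in\Theta}f(p,\theta).$$
For a vector $k$ of additional unit costs, put $\Pi(\theta,k)=\max_p\{f(p,\theta)-k\cdot p\}$ and $U(k)=\min_\theta\Pi(\theta,k)$. Part (ii) below is Theorem 1 of Mai and Jaillet (2019) with shifted costs. We include a proof because we need its link with $\phi$.

**Lemma 1.** *Let $\theta^\circ$ attain $U(k)$ and let $p^\circ$ attain $\Pi(\theta^\circ,k)$.*

*(i) We have $\phi(p)-k\cdot p\le U(k)-\sigma^\circ D(p,p^\circ)$ for all $p$, with equality at $p^\circ$.*

*(ii) The markups $z^\circ=k+(\sigma^\circ/p_0^\circ)\mathbf 1$ and the parameters $\theta^\circ$ form a saddle point of $(z-k)\cdot P((v-z)/\sigma)$, with value $U(k)$.*

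*Proof:* The gradient of $\Pi(\cdot,k)$ at $\theta^\circ$ is $(p^\circ,-\Psi(p^\circ))$. Optimality over the convex set $\Theta$ gives $f(p^\circ,\theta)\ge f(p^\circ,\theta^\circ)$ for all $\theta$. Also $v^\circ-k=\sigma^\circ\nabla\Psi(p^\circ)$, so $f(p,\theta^\circ)-k\cdot p=U(k)-\sigma^\circ D(p,p^\circ)$. This proves (i).

By (1), $z^\circ=v^\circ-\sigma^\circ u(p^\circ)$, so $z^\circ$ is optimal against $\theta^\circ$. For any $\theta$, put $u=(v-z^\circ)/\sigma$. Convexity gives
$$S(u)-S(u(p^\circ))\ge p^\circ\cdot(u-u(p^\circ))=\frac{f(p^\circ,\theta)-f(p^\circ,\theta^\circ)}{\sigma}\ge0 .$$
Thus $\theta^\circ$ minimizes the probability of a sale. Every sale earns the same positive net amount, which proves (ii). ∎

By (i), $p^\circ=p(k)$ is the unique maximizer of $\phi(p)-k\cdot p$. It stays in a compact subset of $\Delta$ when $k$ is bounded. Hence it is continuous, and $\nabla U(k)=-p(k)$.

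Sales consume $L$ resources according to a matrix $A\in\mathbb R_+^{L\times m}$. The limits per customer are $r$, and the unit penalties for exceeding them are $\lambda>0$. For $y\in\mathbb R^L$ define
$$V(y)=\max_{p\in\Delta}\{\phi(p)-\lambda\cdot(Ap-y)^+\}=\min_{0\le\mu\le\lambda}\{U(A^\top\mu)+\mu\cdot y\}. \tag{2}$$
The inequality $\le$ between the two expressions is immediate. At a minimizer $\mu$, the first-order condition reads $\mu\cdot(Ap-y)=\lambda\cdot(Ap-y)^+$ for $p=p(A^\top\mu)$, which gives equality.

It follows that the maximizer $p[y]$ is unique and continuous in $y$. The function $V$ is concave and Lipschitz, and its supergradients are the minimizers $\mu$. For $r>0$ and large $\lambda$, $V(r)$ is the value of the discarded program $\max\{\phi(p):Ap\le r\}$. We write
$$p^*=p[r],\qquad M=\partial V(r),\qquad \Sigma(p)=\operatorname{diag}(p)-pp^\top,\qquad\Sigma=\Sigma(p^*).$$

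The static model of Mai and Jaillet maximizes, over $z$, the worst case of $z\cdot P-\lambda\cdot(AP-r)^+$. Its value can be far below $V(r)$.

**Proposition 1 (One price vector is not enough).** *Take one product with $G(Y)=Y$, zero cost, $b=1$, $A=1$, $r=1/4$, $\lambda\ge3$ and $a\in[0,\lambda]$. Let $\omega\approx0.278$ solve $\omega e^\omega=1/e$. Then $V(r)=\omega$, while no price guarantees more than $(\lambda/2)e^{-\lambda/2}$. The price $1+\omega$ has a negative guarantee, and the price $\lambda$ has a positive one.*

*Proof:* Here $\phi$ is the profit at $a=0$. Its maximum is $\omega$, attained at price $1+\omega$ with $p=\omega/(1+\omega)<1/4$. If $z\le\lambda/2$, then $a=\lambda$ gives $p>1/2$ and an objective of at most $\lambda(1/4-p/2)<0$. If $z\ge\lambda/2$, then $a=0$ gives at most $ze^{-z}\le(\lambda/2)e^{-\lambda/2}$. At $z=\lambda$ the objective is $\lambda\min\{p,1/4\}>0$. ∎

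Theorem 5 of Mai and Jaillet (2019, Appendix B.2) would make $1+\omega$ robustly optimal in this example, so it does not hold as stated. Nature can hurt the firm by raising demand as well as by lowering it.

### 2.2. Pricing with Feedback

Customers $t=1,\dots,T$ arrive in order. The firm posts markups $z_t$, which may be randomized and may depend on past sales. Let $X_t$ be the indicator vector of the product bought, with $X_t=0$ if there is no sale. Its conditional mean is $p_t=P((v_t-z_t)/\sigma_t)$. The payoff is
$$\sum_tz_t\cdot X_t-\lambda\cdot\Big(A\sum_tX_t-Tr\Big)^+ .$$
In a shifting market, nature chooses $\theta_t\in\Theta$ after seeing the history and $z_t$. In a fixed market, it chooses one $\theta$ knowing only the policy. The losses $\mathcal L_T^{\rm sh}$ and $\mathcal L_T^{\rm fix}$ are $TV(r)$ minus the respective max-min expected payoffs.

Markups are confined to a compact box, independent of $T$ and large enough to contain those used by our policies. Only the lower bound in Theorem 4 relies on this restriction.

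## 3. Robust Pricing in a Shifting Market

### 3.1. Reduction to Purchase Probabilities

**Theorem 1 (Exact reduction).** *For every $T$, the value of the shifting market equals*
$$\max\ \mathbb E\Big[\sum_t\phi(p_t)-\lambda\cdot\Big(A\sum_tX_t-Tr\Big)^+\Big], \tag{3}$$
*where the controller chooses $p_t\in\Delta$ directly as a function of past sales. The value is unchanged if the firm is shown $\theta_t$ before pricing. An optimal policy charges, in each period, a constant markup over unit cost plus opportunity cost.*

*Proof:* Let $s$ denote the resources used so far and let $A_i$ be column $i$ of $A$. Set $F_{T+1}(s)=-\lambda\cdot(s-Tr)^+$ and
$$F_t(s)=F_{t+1}(s)+U(k),\qquad k_i=F_{t+1}(s)-F_{t+1}(s+A_i).$$
By Lemma 1(i), this is the Bellman recursion of (3). In particular, $0\le k\le A^\top\lambda$.

In the pricing game, the current profit plus the continuation value has mean $F_{t+1}(s)+(z-k)\cdot P((v-z)/\sigma)$. By Lemma 1(ii), this has a saddle point with value $F_t(s)$ and bounded markups of the stated form. Backward induction gives the result for either order of moves. ∎

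Fix $\mu\in M$ and put
$$B(p)=U(A^\top\mu)-\phi(p)+\mu\cdot Ap,\qquad Y=A\sum_tX_t-Tr .$$
Lemma 1(i) gives $B(p)\ge c|p-p^*|^2$. By (2), the loss of any control in (3) against $TV(r)$ equals
$$\mathbb E\sum_tB(p_t)+\mathbb E[\lambda\cdot Y^+-\mu\cdot Y], \tag{4}$$
and both terms are nonnegative.

### 3.2. The Optimal Loss

Call $\theta$ *least favorable* if it minimizes $\max_p\{f(p,\theta)-\lambda\cdot(Ap-r)^+\}$ over $\Theta$.

**Theorem 2 (Square-root term).** *Let $\xi\sim N(0,\Sigma)$ and $w=\mathbb E\max_{\mu\in M}\mu\cdot A\xi$. Then*
$$\mathcal L_T^{\rm sh}=w\sqrt T+o(\sqrt T).$$
*Moreover, $w>0$ if and only if there is more than one least favorable $\theta$.*

By Alexandrov's theorem, at almost every $r$ the concave function $V$ has an expansion
$$V(r+y)=V(r)+\mu\cdot y-\tfrac12y^\top Hy+o(|y|^2),\qquad H\succeq0. \tag{5}$$

**Theorem 3 (Logarithmic term).** *The formula*
$$\mathcal L_T^{\rm sh}=\tfrac12\operatorname{tr}(HA\Sigma A^\top)\log T+o(\log T)$$
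*holds for almost every $r$. It also holds at every $r$ where (5) is valid with $0<\mu<\lambda$.*

Both proofs use the following control.

**Lemma 2.** *Suppose that $n$ customers and $ny$ units of resources remain in (3), where $y\in\mathbb R^L$. Put $y_n=y$. With $\tau$ customers left, choose $p[y_\tau]$, observe $X$, and set*
$$\xi_\tau=A(X-p[y_\tau]),\qquad y_{\tau-1}=y_\tau-\xi_\tau/(\tau-1)\quad(\tau\ge2).$$
*The expected payoff is at least $\sum_\tau\mathbb EV(y_\tau)-C$, and hence at least $nV(y)-C\sqrt n$.*

*Proof:* We have $\sum_\tau y_\tau=ny-\sum_{\tau\ge2}\xi_\tau$. The final excess is therefore $\sum_\tau(Ap[y_\tau]-y_\tau)+\xi_1$, and subadditivity of the penalty gives the first bound. The sequence $y_\tau$ is a martingale with increments $O(1/\tau)$, so
$$\mathbb E|y_\tau-y|^2\le C/\tau,\qquad \mathbb E|y_\tau-y|^4\le C/\tau^2. \tag{6}$$
The second bound follows because $V$ is Lipschitz. ∎

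*Proof of Theorem 2:* Let $n=\lceil T^{2/3}\rceil$. Choose $p^*$ for the first $T-n$ customers, let $N$ be the sum of $A(X_t-p^*)$ over them, and then apply Lemma 2 with $y=r-N/n$. By subadditivity of the penalty, the loss is at most
$$n\,\mathbb E[V(r)-V(r-N/n)]+C\sqrt n .$$
As $\epsilon\downarrow0$, the quotient $(V(r)-V(r-\epsilon x))/\epsilon$ converges locally uniformly to $\max_{\mu\in M}\mu\cdot x$, and it is bounded by $C|x|$. Take $\epsilon=\sqrt T/n$ and $x=N/\sqrt T$. The central limit theorem and the bounded second moments of $x$ give $\mathcal L_T^{\rm sh}\le w\sqrt T+o(\sqrt T)$.

Conversely, take an optimal control and let $N=\sum_{t\le T}A(X_t-p_t)$. Since $\phi$ is concave, the payoff is at most
$$T\,\mathbb EV(r-N/T)\le TV(r)-\mathbb E\max_{\mu\in M}\mu\cdot N .$$
By (4) and the first part, $\sum_t\mathbb E|p_t-p^*|^2=O(\sqrt T)$. Hence $T^{-1}\sum_t\Sigma(p_t)\to\Sigma$ in probability. The martingale central limit theorem gives $N/\sqrt T\Rightarrow A\xi$, again with bounded second moments. This proves the matching lower bound.

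Finally, $\Sigma\succ0$, so $w>0$ exactly when $A^\top M$ has more than one point. Applying (2) to one-point uncertainty sets shows that $\theta$ is least favorable exactly when it attains $U(A^\top\mu)$ for some $\mu\in M$. In that case Lemma 1 and (1) give
$$v=A^\top\mu+\sigma\nabla\Psi(p^*),\qquad U(A^\top\mu)=\sigma(1-p_0^*)/p_0^*.$$
Thus $\theta$ and $A^\top\mu$ determine each other. ∎

The next lemma bounds the cost of meeting a sales target near the end of the horizon. It is proved in Appendix A.1. From now on, $\delta_t=p_t-p^*$ and $W=\sum_{t\le T}(X_t-p^*)$.

**Lemma 3.** *Let $H\succeq0$. Suppose a function $B$ satisfies $B(p^*+\delta)\ge c|\delta|^2$ and $B(p^*+\delta)\ge\frac12(A\delta)^\top HA\delta-o(|\delta|^2)$. Then, uniformly over controls,*
$$\mathbb E\Big[\sum_{t>T/2}B(p_t)+c|AW|\Big]\ge\tfrac12\operatorname{tr}(HA\Sigma A^\top)\log T-o(\log T).$$

*Proof of Theorem 3:* Assume (5) and let $R(y)=V(r)+\mu\cdot y-V(r+y)$. For each $\epsilon>0$ we have $R(y)\le\frac12y^\top Hy+\epsilon|y|^2+C_\epsilon|y|^4$. Lemma 2 with $n=T$ and $y=r$ bounds the loss by $\sum_\tau\mathbb ER(y_\tau-r)+C$. The covariance of $y_\tau$ is
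$$\sum_{j=\tau+1}^T\frac{A\,\mathbb E\Sigma(p[y_j])\,A^\top}{(j-1)^2}.$$
By (6) and continuity, $\mathbb E\Sigma(p[y_j])\to\Sigma$ as $j\to\infty$, uniformly in $T$. Summing over $\tau$ and letting $\epsilon\downarrow0$ proves the upper bound.

If $0<\mu<\lambda$, then $Ap^*=r$, so $Y=AW$ and $\lambda\cdot Y^+-\mu\cdot Y\ge c|AW|$. Since $\phi(p)\le V(Ap)$, we also have $B(p^*+\delta)\ge R(A\delta)$. The lower bound follows from (4) and Lemma 3.

In general, replace the penalty $\lambda_lY_l^+$ by the lower bound $\mu_lY_l$ for every $l$ with $\mu_l\in\{0,\lambda_l\}$. This can only increase payoffs. Up to a constant, the new problem has the original form, with fewer resources and shifted unit costs. Its value function satisfies $\widetilde V\ge V$, with equality at $r$ and with the same $p^*$.

There are finitely many such replacements. For almost every $r$, the relevant $\widetilde V$ therefore has a second-order expansion at $r$, and $r$ is a density point of $\{\widetilde V=V\}$. The expansions of $\widetilde V$ and $V$ then coincide, and the previous paragraph applies to the new problem. If no resource remains, $H=0$ and the lower bound is trivial. ∎

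## 4. Robust Pricing in a Fixed Market

In a fixed market the firm can learn. The markups that sell at rates $p^*$ under $\theta$ are
$$\zeta(\theta)=v-\sigma u(p^*).$$
At these markups, the profit per customer exceeds its worst case by $h(\theta)=p^*\cdot\zeta(\theta)-\phi(p^*)\ge0$. Parameters with $h(\theta)$ well above $1/T$ pay for the cost of learning them. This suggests looking only at a thin cap of $\Theta$. Define
$$\Theta_\epsilon=\{\theta\in\Theta:h(\theta)\le\epsilon\},\qquad Z_T=\zeta(\Theta_{1/T}),\qquad\bar\sigma=\max_{\theta\in\Theta_0}\sigma,$$
and
$$J=\nabla^2S(u(p^*)),\qquad Q=\nabla^2\Psi(p^*),\qquad \mathcal I=J\Sigma^{-1}J,\qquad K=JQJ=J+p^*p^{*\top}.$$
The matrix $\mathcal I$ is the Fisher information about the utilities in one observed choice. The matrix $K$ measures the cost of a pricing error.

By John's theorem, the largest ellipsoid contained in $Z_T$, within its affine hull, covers $Z_T$ after dilation by $m$ about its center. Choose principal axes $g_1,\dots,g_m$ of this ellipsoid that are orthonormal for the inner product $\mathcal I$. Let $\ell_1,\dots,\ell_m\ge0$ be its semi-axes, and put
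$$K_j=g_j^\top Kg_j,\qquad \mathcal E_T=\sum_{j=1}^mK_j\log(1+T\ell_j^2)=O(\log T).$$

**Assumption 1 (Scarce product-level stocks).** *We have $A=I$, $r\in\Delta$, and $0<v-\sigma\nabla\Psi(r)<\lambda$ for every $\theta$ that minimizes $f(r,\cdot)$.*

The vectors in this assumption are the worst-case marginal profits, and they make up $\partial\phi(r)$. The assumption implies that $p^*=r$, that $M=\partial\phi(r)$, and that $V=\phi$ near $r$.

**Theorem 4 (Loss in a fixed market).** *For every $\Theta$, $A$, $r$ and $\lambda$,*
$$0\le\mathcal L_T^{\rm fix}\le\frac{\bar\sigma}2\Big(\operatorname{tr}(Q\Sigma)\log T+\mathcal E_T\Big)+o(\log T).$$
*Under Assumption 1, the second inequality is an equality.*

The first term is present even when $\Theta$ is a single point. The second is the cost of not knowing $\theta$. No smoothness or curvature of $\Theta$ is required.

The proof, given in Appendices A.2 and A.3, has two main ingredients. First, the policy moves little along axis $g_j$ until the data can resolve distances of about $\ell_j$. A test on cumulative sales detects parameters far outside the cap.

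Second, the policy never estimates the PSP. It reacts to sales as if $\sigma=\bar\sigma$. If the true value is $\bar\sigma/\alpha$ with $\alpha\ge1$, the resulting cost is proportional to $\bar\sigma\alpha/(2\alpha-1)\le\bar\sigma$. Overreacting therefore does no harm in the worst case.

**Corollary 1 (MNL model).** *Let $\mathcal N_T$ be the least number of balls of radius $T^{-1/2}$ that cover $Z_T$. Under the MNL model and Assumption 1,*
$$\mathcal L_T^{\rm fix}=\frac{\bar\sigma}2\Big(m-1+\frac1{r_0}\Big)\log T+\bar\sigma\log\mathcal N_T+o(\log T).$$

*Proof:* Here $J=\mathcal I=\Sigma$. By (1), $\operatorname{tr}(Q\Sigma)=m-1+1/r_0$, and $K_j=1+(r\cdot g_j)^2$. Since $r\cdot\zeta$ varies by at most $1/T$ on $Z_T$, we have $\ell_j|r\cdot g_j|\le1/T$. Hence $\mathcal E_T=\sum_j\log(1+T\ell_j^2)+o(1)$. By John's theorem, $\mathcal N_T$ is within constant factors of $\prod_j(1+T\ell_j^2)^{1/2}$. ∎

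## 5. Examples

We derive Table 1, assuming the MNL model, a known $b$ and Assumption 1. The first row follows from Theorem 3 with $H=Q/b$ and from Corollary 1.

**Balls.** If $a$ lies in a ball of radius $\varrho$, then $\phi(p)$ is the nominal profit minus $\varrho|p|/b$. Theorem 3 applies with
$$H=\frac Qb+\frac{\varrho}{b|r|}\Big(I-\frac{rr^\top}{|r|^2}\Big).$$
The cap $Z_T$ has diameter $O(T^{-1/2})$, so $\mathcal N_T=O(1)$.

**Polytopes.** The set $M$ is a translate of $\mathcal A_0/b$, which gives the width in Theorem 2. The cap lies within distance $O(1/T)$ of the face, so $\mathcal N_T$ has order $T^{d/2}$. A fixed market thus charges for the dimension of the worst-case face, and a shifting market charges for its Gaussian width.

Although $w=0$ for almost every $r$, optimal stocking can select an exceptional $r$. A firm that buys stock at unit prices $0<k<\lambda$ maximizes $V(r)-k\cdot r$ at $r=p(k)$. The face $\Theta_0$ then contains the point $\theta^\circ$ of Lemma 1. Whenever $\theta^\circ$ is not an extreme point of $\Theta$, this choice gives $w>0$.

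## 6. Conclusion

We have shown that the worst-case profit in the purchase probabilities is the exact profit function of a robust pricing problem with feedback. The remaining loss is determined by the geometry of the uncertainty set near its worst-case face.

Our results concern finite penalties and a PSP common to all products. In a fixed market we have proved the matching lower bound only for product-level stocks. With shared resources the firm need not control each product's sales, so the constant in Theorem 4 can be too large. Finding the exact constant in that case is a natural next problem.

## References

Abernethy J, Agarwal A, Bartlett PL, Rakhlin A (2009) A stochastic view of optimal regret through minimax duality. arXiv:0903.5328.

Ao R, Jiang J, Simchi-Levi D (2026) The value of information in resource-constrained pricing. arXiv:2603.24974.

Broder J, Rusmevichientong P (2012) Dynamic pricing under a general parametric choice model. *Operations Research* 60(4).

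Chen Q, Jasin S, Duenyas I (2021) Joint learning and optimization of multi-product pricing with finite resource capacity and unknown demand parameters. *Operations Research* 69(2).

Devanur NR, Jain K, Sivan B, Wilkens CA (2019) Near optimal online algorithms and fast approximation algorithms for resource allocation problems. *Journal of the ACM* 66(1).

Gallego G, van Ryzin G (1997) A multiproduct dynamic pricing problem and its applications to network yield management. *Operations Research* 45(1).

Gill RD, Levit BY (1995) Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Guan X, Mišić VV (2023) Randomized robust price optimization. arXiv:2306.09659.

Haussler D, Opper M (1997) Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics* 25(6).

Jasin S (2014) Reoptimization and self-adjusting price control for network revenue management. *Operations Research* 62(5).

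Keskin NB, Zeevi A (2014) Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies. *Operations Research* 62(5).

Lai TL, Robbins H (1979) Adaptive design and stochastic approximation. *Annals of Statistics* 7(6).

Lim AEB, Shanthikumar JG (2007) Relative entropy, exponential utility, and robust dynamic pricing. *Operations Research* 55(2).

Mai T, Jaillet P (2019) Robust product-line pricing under generalized extreme value models. arXiv:1912.09552. Numbering refers to the version with this title.

Rusmevichientong P, Topaloglu H (2012) Robust assortment optimization in revenue management under the multinomial logit choice model. *Operations Research* 60(4).

Wang Y, Wang H (2022) Constant regret resolving heuristics for price-based revenue management. *Operations Research* 70(6).

Zhang H, Rusmevichientong P, Topaloglu H (2018) Multiproduct pricing under the generalized extreme value models with homogeneous price sensitivity parameters. *Operations Research* 66(6).

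## Appendix A. Proofs

### A.1. Proof of Lemma 3

Let $\Lambda$ be the expectation to be bounded. We may assume $\Lambda\le C\log T$. Put $n=\lceil\log^2T\rceil$ and
$$q_t=\frac1{T-t+n},\quad \xi_t=A(X_t-p_t),\quad y_t=\sum_{T/2<s\le t}q_s\xi_s,\quad \Xi=\sum_{t>T/2}q_t\,\mathbb E[\xi_t^\top H\xi_t].$$
Since $AW=\sum_t(A\delta_t+\xi_t)$, the martingale property gives
$$\Xi=\mathbb E[y_T^\top HAW]-\sum_{t>T/2}\mathbb E[y_{t-1}^\top HA\delta_t]. \tag{7}$$
Azuma's inequality gives $\Pr(|Hy_T|>c)\le Ce^{-c'n}$, and $|AW|\le CT$. So the first term on the right is at most $c\,\mathbb E|AW|+o(1)$.

For every $\epsilon>0$,
$$-y^\top HA\delta\le B(p^*+\delta)+\tfrac12y^\top Hy+\epsilon|y|^2+C_\epsilon|y|^4 .$$
If $|\delta|\ge\|HA\||y|/c$, this follows from the first hypothesis on $B$. Otherwise it follows from the second, together with $-y^\top Hx\le\frac12y^\top Hy+\frac12x^\top Hx$.

Orthogonality of the increments gives
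$$\sum_t\mathbb E[y_{t-1}^\top Hy_{t-1}]=\sum_{s>T/2}(T-s)q_s^2\,\mathbb E[\xi_s^\top H\xi_s]\le\Xi .$$
Also $\mathbb E|y_t|^2\le Cq_t$ and $\mathbb E|y_t|^4\le Cq_t^2$. Substituting in (7) yields $\Xi\le\Lambda+\Xi/2+C\epsilon\log T+o(1)$.

Finally, $\mathbb E[\xi_t^\top H\xi_t]=\operatorname{tr}(HA\Sigma A^\top)+O(\mathbb E|\delta_t|)$. By Cauchy–Schwarz, $\sum_{t>T/2}q_t\mathbb E|\delta_t|\le C\sqrt{\Lambda/n}=o(1)$. Since $\sum_{t>T/2}q_t=\log T-O(\log\log T)$, the lemma follows. ∎

### A.2. Proof of the Upper Bound in Theorem 4

The loss is nonnegative because nature can choose a $\theta$ attaining $U(A^\top\mu)$ with $\mu\in M$. Every policy then earns at most $TU(A^\top\mu)+T\mu\cdot r=TV(r)$.

Fix $\theta$ and let $e_t=z_t-\zeta(\theta)$, so that $p_t=P(u(p^*)-e_t/\sigma)$. For bounded markups, uniformly in $\theta$,
$$\delta_t=-\frac{Je_t}\sigma+O(|e_t|^2),\qquad -e_t\cdot\delta_t\ge c|e_t|^2,\qquad \sigma D(p_t,p^*)=\frac{e_t^\top Ke_t}{2\sigma}+O(|e_t|^3). \tag{8}$$
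With $\kappa=v-\sigma\nabla\Psi(p^*)$, we have $f(p_t,\theta)=f(p^*,\theta)+\kappa\cdot\delta_t-\sigma D(p_t,p^*)$. The loss of any policy under $\theta$ is therefore
$$\sum_t\mathbb E[\sigma D(p_t,p^*)]-Th(\theta)+\mathbb E\big[\lambda\cdot(AW+T(Ap^*-r))^+-T\lambda\cdot(Ap^*-r)^+-\kappa\cdot W\big]. \tag{9}$$
The last term is at most $C\,\mathbb E|W|$. We call $\sigma D(p_t,p^*)$ the *cost* of customer $t$.

**A basic learner.** Start at a point of $\zeta(\Theta)$. After the learner's $s$-th customer, add $(\gamma/s)(X_s-p^*)$ to the markups and project onto $\zeta(\Theta)$. Expanding the fourth power and using (8), we obtain, for a large constant $\gamma$,
$$\mathbb E|e_{s+1}|^4\le\Big(1-\frac{4\gamma c}s\Big)\mathbb E|e_s|^4+\frac{C\,\mathbb E|e_s|^2}{s^2}+\frac C{s^4}\le\Big(1-\frac3s\Big)\mathbb E|e_s|^4+\frac C{s^3}.$$
By induction, for every $\theta$,
$$\mathbb E|e_s|^4\le C/s^2. \tag{10}$$

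**The policy.** Fix $\eta\in(0,1/10)$ and a small $\eta'>0$, chosen later in terms of $\eta$. Put
$$\rho=\log T,\qquad n=\lceil\rho^6\rceil,\qquad t_j=\min\{T,(n^2\ell_j)^{-2}\},$$
with $t_j=T$ if $\ell_j=0$. A superscript $j$ denotes the coordinate along $g_j$.

1. Run the basic learner for $n$ customers. Project its output onto $\zeta(\Theta_{n^2/T})$ to obtain $z_{n+1}$.
2. Update $z_{t+1}^j=z_t^j+\bar\sigma[J^{-1}(X_t-p^*)]^j/(t+t_j)$. Raise an *alarm* if $|\sum_{n<s\le t}(X_s-p^*)|>\rho\sqrt t$. Stop after customer $\nu$, the earlier of the first alarm and $\lfloor T/2\rfloor$. If there was an alarm, run the basic learner afresh for $\lfloor T/4\rfloor$ customers.
3. Let $\hat z$ be the last iterate. With $\tau$ customers left, let $y$ be the sum of $X_s-p^*$ over all past customers, divided by $\tau$. Post $\hat z+\bar\sigma J^{-1}y$. Once $|y|>\eta'$ or $\tau=1$, switch off this feedback and post $\hat z$ until the end.

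Call $\theta$ *critical* if $h(\theta)\le n^2/T$, and put $\alpha=\bar\sigma/\sigma$. By compactness, there is $h_\eta>0$ such that $\sigma>(1+\eta)\bar\sigma$ implies $h(\theta)\ge h_\eta$. For large $T$, every critical $\theta$ thus has $\alpha\ge1/(1+\eta)>0.9$.

Let $\hat e=\hat z-\zeta(\theta)$, let $W_0$ be the sum of $X_s-p^*$ before Stage 3, and set
$$\Omega=1+T|\hat e|^2+|W_0|^2/T.$$

**Step 1: a bound for all parameters.** In Steps 1 and 2, $z_t$ and $e_t$ with $n<t\le\nu+1$ refer to the iterates of the Stage 2 recursion. Summation by parts and the alarm rule give
$$|z_t-z_s|\le C\rho/\sqrt s\qquad(n<s\le t\le\nu+1). \tag{11}$$
In particular the markups stay bounded.

By Azuma's inequality, outside an event of probability at most $T^{-5}$,
$$\Big|\sum_{n<s\le t}(X_s-p_s)\Big|\le\tfrac12\rho\sqrt t\qquad\text{for all }n<t\le T. \tag{12}$$
The exceptional event is negligible in all the expectations below.

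Assume (12) and let $2n+2\le t\le\nu+1$. The average of $\delta_s$ over $t/2\le s<t$ is $O(\rho/\sqrt t)$. By (11), the markups in this window are within $O(\rho/\sqrt t)$ of $z_t$. Then (8) gives $|e_t|\le C\rho/\sqrt t$. Using (11) directly for smaller $t$, we get
$$|e_t|\le C\chi/\sqrt t\quad(n<t\le\nu+1),\qquad \chi=\rho+\sqrt n\,|e_{n+1}|. \tag{13}$$

We always have $\chi\le C\sqrt n$. By (10) and (13), Stages 1 and 2 cost at most $Cn\log T$ in expectation, and $T\,\mathbb E|\hat e|^2\le Cn$. The vector $W_0$ is a stopped martingale with bounded increments plus the sum of the $\delta_t$. Minkowski's inequality bounds its $L^2$ norm by $C\sqrt{nT}$. Hence $\mathbb E\Omega\le Cn$ for every $\theta$.

**Step 2: critical parameters.** Now $\zeta(\theta)$ lies in the set used for the projection in Stage 1. So (10) gives $\mathbb E|e_{n+1}|^4\le C/n^2$ and $\mathbb E\chi^4\le C\rho^4$.

For $\theta_0\in\Theta_0$, convexity gives $\Theta_{n^2/T}\subset\theta_0+n^2(\Theta_{1/T}-\theta_0)$. Hence $|e_{n+1}^j|\le2mn^2\ell_j$. Combining the two bounds,
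$$\mathbb E(e_{n+1}^j)^2\le C/(n+t_j). \tag{14}$$

Put $\xi_t=J^{-1}(X_t-p_t)$. In the coordinates $g_j$, its conditional covariance is $I+O(|e_t|)$. By (8), for $n<t\le\nu$,
$$e_{t+1}^j=\Big(1-\frac\alpha{t+t_j}\Big)e_t^j+\frac{\bar\sigma\xi_t^j+O(|e_t|^2)}{t+t_j}.$$
The product of the contraction factors from $s$ to $t-1$ is
$$\pi_j(s,t)=(1+O(1/n))\Big(\frac{s+t_j}{t+t_j}\Big)^\alpha.$$
For $t\le\nu+1$, this splits $e_t$ into three parts.

- The initial part has coordinates $\pi_j(n+1,t)e_{n+1}^j$. By (14), its second moment is $O(1/t)$, and the sum of these moments over $t$ is $O(1)$.
- The noise part has coordinates $\bar\sigma\sum_{n<s<t}1_{\{s\le\nu\}}\pi_j(s+1,t)\xi_s^j/(s+t_j)$. The summands are orthogonal, and $\mathbb E[|e_s|;s\le\nu]=o(1)$ by (13). Its second-moment matrix is therefore at most
$$(1+o(1))\frac{\bar\sigma^2}{2\alpha-1}\operatorname{diag}\Big(\frac1{t+t_j}\Big).$$
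- For the remainder, $\alpha\ge3/4$ gives $\pi_j(s+1,t)/(s+t_j)\le Cs^{-1/4}t^{-3/4}$. By (13), the remainder is at most $C\chi^2/\sqrt{nt}$. Its second moment on $\{t\le\nu+1\}$ is $o(1/t)$.

It follows that $\mathbb E[|e_t|^2;t\le\nu+1]\le C/t$. The cubic terms in (8) sum to $O(\rho^3/\sqrt n)=O(1)$ in expectation. The triangle inequality in $L^2$, taken over both outcomes and times, now gives
$$\mathbb E\sum_{n<t\le\nu}\sigma D(p_t,p^*)\le\frac{\bar\sigma}2\,\frac{\alpha}{2\alpha-1}\sum_jK_j\log\Big(1+\frac T{t_j}\Big)+o(\log T)\le\frac{\bar\sigma\,\mathcal E_T}{2(1-\eta)}+o(\log T). \tag{15}$$
Here we used $\log(1+T/t_j)\le\log(1+T\ell_j^2)+O(\log n)$.

Under (12), an alarm forces $|\sum_{n<s\le\nu}\delta_s|\ge\rho\sqrt\nu/2$, and hence $\sum_{n<s\le\nu}|e_s|^2\ge c\rho^2$. By Markov's inequality, an alarm has probability $O(1/\log T)$. The restarted learner thus costs $O(1)$ in expectation, while Stage 1 costs $O(\log n)$. Repeating the Minkowski bound of Step 1 with the sharper moments gives $\mathbb E\Omega\le C$.

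**Step 3: the last stage.** Suppose $\alpha\ge1/(1+\eta)$, and condition on the history before Stage 3. Write $\|y\|^2=y^\top Qy$. While the feedback is active, (8) gives
$$\delta=-\alpha y+O(|\hat e|+|y|^2).$$
The next state is $y'=(\tau y+X-p^*)/(\tau-1)$, and $\mathbb E\|X-p^*\|^2=\operatorname{tr}(Q\Sigma)+O(|\delta|)$. For small $\eta'$, expansion and Young's inequality give the one-step bounds
$$\begin{aligned}\mathbb E[(\tau-1)\|y'\|^2]-\tau\|y\|^2&=\frac{\tau(\|y\|^2+2y^\top Q\delta)+\mathbb E\|X-p^*\|^2}{\tau-1}\\&\le-(2\alpha-1-\eta)\|y\|^2+\frac{\operatorname{tr}(Q\Sigma)}\tau+C_\eta(|\hat e|^2+\tau^{-2}),\end{aligned}\tag{16}$$
$$\begin{aligned}\mathbb E[(\tau-1)\|y'\|^4]-\tau\|y\|^4&\le(3-4\alpha)\|y\|^4+C\big(|y|^3|\hat e|+|y|^5+|y|^2/\tau+\tau^{-3}\big)\\&\le C(|\hat e|^2+\tau^{-2}).\end{aligned}\tag{17}$$
The last line uses $4\alpha-3>1/2$ and the boundedness of $\hat e$.

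At switch-off, $\tau+\tau|y|\le C_\eta(1+\tau\|y\|^4)$. If the feedback starts active, summing (17) bounds the expectation of this quantity by $C_\eta\Omega$. If it switches off at once, then $\tau+\tau|y|\le C_\eta|W_0|^2/T$ directly, because $\tau\ge T/4$. In both cases, $\mathbb E|W|$ and the expected cost after switch-off are at most $C_\eta\Omega$.

By (8), each customer before switch-off costs at most $(1+\eta)\bar\sigma\alpha\|y\|^2/2+C_\eta|\hat e|^2$. Summing (16), we find that the expected cost of Stage 3, plus $C\,\mathbb E|W|$, is at most
$$(1+C\eta)\frac{\bar\sigma}2\operatorname{tr}(Q\Sigma)\log T+C_\eta\Omega. \tag{18}$$

**Step 4: conclusion.** We insert these estimates in (9) and distinguish three cases.

- If $\theta$ is critical, (15) and (18) bound the loss by $(1+C\eta)\frac{\bar\sigma}2(\operatorname{tr}(Q\Sigma)\log T+\mathcal E_T)+o(\log T)$.
- If $\theta$ is not critical and $\sigma\le(1+\eta)\bar\sigma$, Step 1 and (18) bound it by $C_\eta n\log T-n^2$. This is negative for large $T$.
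- If $\sigma>(1+\eta)\bar\sigma$, we use only that $|e_t|\le|\hat e|+C\eta'$ in Stage 3. With Step 1, this bounds the loss by $C\eta'T+C\sqrt{nT}-h_\eta T$, where $C$ does not depend on $\eta'$. This is negative for small $\eta'$ and large $T$.

All estimates are uniform in $\theta$. Since $\mathcal E_T=O(\log T)$ and $\eta$ is arbitrary, the upper bound follows. ∎

### A.3. Proof of the Lower Bound in Theorem 4

Suppose Assumption 1 holds. Fix $\epsilon>0$ and then a small $\eta\in(0,\epsilon)$. Choose $\bar\theta\in\Theta_0$ with $\sigma=\bar\sigma$. Choose $\theta_j^\pm\in\Theta_{1/T}$ whose images under $\zeta$ are the two ends of axis $j$ of the ellipsoid. For $s\in[-1,1]^m$, let
$$\theta(s)=(1-\eta)\bar\theta+\frac\eta{2m}\sum_j\big[(1+s_j)\theta_j^++(1-s_j)\theta_j^-\big]\in\Theta_{1/T}.$$
Then $\zeta(\theta(s))$ is a constant plus $\sum_js_j\ell_j'g_j$, where $\ell_j'=\eta\ell_j/m$. The gradient of $\sigma(s)$ is bounded. For large $T$, $\sigma(s)$ lies between $\sigma_-=(1-\eta)\bar\sigma$ and $\sigma_+=(1+\eta)\bar\sigma$.

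Let the $s_j$ be independent with density $\cos^2(\pi s_j/2)$. It suffices to bound the average loss of an arbitrary policy under this prior. By compactness and Assumption 1, $\kappa$ stays in a compact subset of the open box $(0,\lambda)$ for large $T$. By (9), the average loss is at least
$$\mathbb E\Big[\sum_t\sigma D(p_t,p^*)+c|W|\Big]-1. \tag{19}$$
We may therefore assume $\sum_t\mathbb E|e_t|^2\le C\log T$.

Apply Lemma 3 for each $s$, with $B=\sigma_-D(\cdot,p^*)$ and $H=\sigma_-Q$. The customers $t>T/2$ and the term $c|W|$ together contribute at least
$$\tfrac12\sigma_-\operatorname{tr}(Q\Sigma)\log T-o(\log T). \tag{20}$$

For the earlier customers we bound the information about $s$. Given $z_t$, the utility vector is $u(p^*)-e_t/\sigma(s)$. Its derivative in a direction $x$ is
$$\sigma^{-1}\sum_jx_j\ell_j'g_j+O(|e_t||x|).$$
Because markups are bounded, the Fisher information about the utilities is $\mathcal I+O(|e_t|)$. One customer therefore contributes at most
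$$(1+\epsilon)\sigma_-^{-2}\sum_j(x_j\ell_j')^2+C_\epsilon|e_t|^2|x|^2$$
to the information in direction $x$. The firm's own randomization contributes none.

Let $\mathcal J_t$ be the averaged information in the history before customer $t$, plus the information $\pi^2I$ of the prior. Summing the last bound gives
$$\mathcal J_t\preceq\operatorname{diag}\big((1+\epsilon)t(\ell_j')^2/\sigma_-^2+C_\epsilon\log T\big).$$
The matrix van Trees inequality (see Gill and Levit 1995) applies to a smooth model with a smooth prior that vanishes on the boundary. For a constant matrix $\Gamma$, it states that any estimator of $\Gamma s$ has mean squared error matrix at least $\Gamma\mathcal J_t^{-1}\Gamma^\top$.

Project $z_t$, in the norm defined by $K$, onto the box $\{\zeta(\theta(s)):s\in[-1,1]^m\}$. Let $\tilde e_t$ be the error of this projection as an estimator of $\zeta(\theta)$. Taking $\Gamma=\operatorname{diag}(\ell_j')$ gives
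$$\mathbb E[\tilde e_t^\top K\tilde e_t]\ge\sum_j\frac{K_j(\ell_j')^2}{(1+\epsilon)t(\ell_j')^2/\sigma_-^2+C_\epsilon\log T}.$$
Comparison with an integral yields
$$\sum_{t\le T/2}\mathbb E[\tilde e_t^\top K\tilde e_t]\ge\frac{\sigma_-^2}{1+\epsilon}\,\mathcal E_T-O(\log\log T). \tag{21}$$

It remains to note that
$$\sigma D(p_t,p^*)\ge\frac{1-\epsilon}{2\sigma_+}\,\tilde e_t^\top K\tilde e_t .$$
When $|e_t|$ is below a threshold depending only on $\epsilon$, this follows from (8), since projection reduces the error. Above that threshold, the left side is at least a positive constant depending on $\epsilon$, while $|\tilde e_t|\le C\eta$. The inequality then holds for small $\eta$.

Combining this with (19), (20) and (21), and letting $\epsilon\downarrow0$, we obtain
$$\mathcal L_T^{\rm fix}\ge\frac{\bar\sigma}2\Big(\operatorname{tr}(Q\Sigma)\log T+\mathcal E_T\Big)-o(\log T).\qquad ∎$$
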